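# A SHORT PROOF OF STRONG CONVERGENCE FOR THE PARALLEL MULTI-STEP INERTIAL CONTRACTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Dong and Gibali proved that their parallel multi-step inertial contracting algorithm converges strongly to the nearest common solution of finitely many monotone variational inclusions in a real Hilbert space, provided that a common solution exists and their stepsize conditions hold. We prove this theorem by showing directly that the iterates form a Cauchy sequence. The proof uses neither the weak topology nor a maximality theorem for sums of monotone operators. Its only auxiliary lemma is the multiplier rule for two linear inequalities. Under the same stepsize conditions, the single-valued monotone operators need only be continuous.

**Keywords.** Cauchy sequence; Common variational inclusion; Hybrid projection method; Inertial contracting algorithm; Strong convergence.

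## 1. Introduction

Let $H$ be a real Hilbert space. Given maximal monotone operators $A_i:H\to2^H$ and monotone mappings $F_i:H\to H$, the common variational inclusion (CVI) problem is to
$$\text{find } u^*\in H\quad\text{such that}\quad 0\in F_i(u^*)+A_i(u^*),\qquad i=1,\dots,N. \tag{1.1}$$
Taking subdifferentials and gradients gives a system of convex minimization problems. Taking normal cones for the $A_i$ gives a system of variational inequalities.

Li, Dong and Gibali [9] solve (1.1) by combining multi-step inertia and the contraction step of Zhang and Wang [14] with the hybrid step
$$u_{n+1}=P_{C_n\cap Q_n}u_0,\qquad Q_n=\{t\in H\mid\langle u_n-u_0,t-u_n\rangle\ge0\}, \tag{1.2}$$
where $C_n$ is a half-space containing the solutions. Their main result [9, Theorem 3.5] is that $u_n$ converges strongly to the solution nearest to $u_0$.

The step (1.2) is due to Haugazeau [8]. It was developed by Solodov and Svaiter [11], Combettes [6], and Bauschke and Combettes [4]; a concise analysis is in [1, Proposition 2.1]. For a single maximal monotone operator, inertial versions are treated by Bùi and Combettes [5, Theorem 4.8] and by Alves et al. [2, Theorem 3.6]. Adapting these arguments is the shortest previous route to the theorem that we know. Like the proof in [9], that route first shows that the residuals vanish and then needs four further facts:

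- each sum $A_i+F_i$ is maximal monotone;
- bounded sequences have weak cluster points;
- a maximal monotone graph is sequentially weak–strong closed, so these cluster points are solutions;
- the norm is weakly lower semicontinuous, and weak convergence together with convergence of the norms implies strong convergence.

A Cauchy argument is known for a different kind of algorithm, which keeps all earlier constraints and so projects onto nested sets [13]; see Su and Qin [12] and Bauschke, Chen and Wang [3]. It relies on every later iterate satisfying the earlier constraints. The step (1.2) discards those constraints, so the argument does not apply as it stands. A logical method for removing weak compactness from convergence proofs is given in [7], with applications to other iterations.

Our observation is that monotonicity restores the discarded constraints in the limit. For fixed $n$, the iterates $u_m$ satisfy the inequality defining $C_n$ up to an error that vanishes as $m\to\infty$. The inequality defining $Q_n$ is a nonnegative combination of those defining $C_0,\dots,C_{n-1}$, so it too holds in the limit. This makes the sequence Cauchy, and none of the four facts above is needed.

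This observation is Step 3 of the proof, and we have not found it in the literature. The description of $C_n$ by a point of a monotone graph and the estimates in Step 2 are standard [1, 2, 5, 9, 11]. Multipliers are the usual means of computing the projection (1.2) [8, 11], and the view of $Q_n$ as a surrogate for earlier constraints is also known [6].

Section 2 contains the definitions and the multiplier rule. Section 3 states the algorithm and proves the theorem, and Section 4 concludes.

## 2. Preliminaries

All convergence below is in norm.

**Definition 2.1.** An operator $B:H\to2^H$ is *monotone* if $\langle x-y,x'-y'\rangle\ge0$ whenever $x'\in B(x)$ and $y'\in B(y)$. It is *maximal monotone* if, in addition, every pair $(x,x')$ that satisfies this inequality for all $y\in H$ and $y'\in B(y)$ has $x'\in B(x)$.

If $A$ is maximal monotone and $r>0$, the resolvent $J_r^A=(I+rA)^{-1}$ is single-valued and defined on all of $H$ [10]. We need this only to state the algorithm.

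**Definition 2.2.** For a nonempty closed convex set $K\subset H$, the *projection* $P_Ku$ is the point of $K$ nearest to $u$. It satisfies $\langle P_Ku-u,t-P_Ku\rangle\ge0$ for all $t\in K$.

The following lemma is the textbook Karush–Kuhn–Tucker rule for two affine constraints. We include a proof for completeness.

**Lemma 2.3.** *Let $f_1,f_2:H\to\mathbb R$ be continuous and affine, let $K=\{f_1\ge0\}\cap\{f_2\ge0\}$ be nonempty, and let $p=P_Ku$. Then there are $a_1,a_2\ge0$ such that*
$$\langle p-u,t-p\rangle=a_1f_1(t)+a_2f_2(t)\qquad\text{for all }t\in H.$$

*Proof.* Write $f_j(t)=f_j(p)+\langle e_j,t-p\rangle$. Let $G$ be the convex cone generated by those $e_j$ with $f_j(p)=0$. It is $\{0\}$, a ray, a line or a closed plane sector, so it is closed. Put $h=P_G(p-u)-(p-u)$. Since $G$ is a cone, $\langle h,e\rangle\ge0$ for $e\in G$, and $h\perp P_G(p-u)$. Hence, for small $\varepsilon>0$,
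$$p+\varepsilon h\in K\quad\text{and}\quad\|p+\varepsilon h-u\|^2=\|p-u\|^2-\varepsilon(2-\varepsilon)\|h\|^2.$$
This forces $h=0$. Thus $p-u=a_1e_1+a_2e_2$ with $a_j\ge0$ and $a_jf_j(p)=0$. Now take the inner product with $t-p$. □

## 3. Main Results

We work under the following conditions.

**(C1)** The solution set $\Omega$ of (1.1) is nonempty.

**(C2)** Each $F_i:H\to H$ is monotone and continuous.

**(C3)** Each $A_i:H\to2^H$ is maximal monotone.

These are the conditions of [9], except that Lipschitz continuity is assumed there in (C2).

**Algorithm 1** ([9]). Fix an integer $s\ge0$, constants $\delta\in(0,2)$ and $c>1$, and a bounded family of real numbers $\theta_{k,n}$, where $0\le k\le s$ and $n\ge0$. Choose $u_0\in H$ and put $u_k=u_0$ for $k<0$. For $n=0,1,\dots$ and $i=1,\dots,N$, with stepsizes $r_n^i>0$, compute
$$\begin{cases}
v_n=u_n+\sum_{k=0}^s\theta_{k,n}(u_{n-k}-u_{n-k-1}),\\
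z_n^i=J^{A_i}_{r_n^i}\big(v_n-r_n^iF_i(v_n)\big),\\
d_n^i=v_n-z_n^i-r_n^i\big(F_i(v_n)-F_i(z_n^i)\big),\\
\phi_n^i=\langle v_n-z_n^i,d_n^i\rangle,\\
y_n^i=v_n-\delta\beta_n^id_n^i,
\end{cases}$$
where $\beta_n^i=\phi_n^i/\|d_n^i\|^2$ if $d_n^i\ne0$, and $\beta_n^i=c$ otherwise. Choose an index $i_n$ that maximizes $\|y_n^i-u_n\|$, put $\bar y_n=y_n^{i_n}$, and set
$$\begin{cases}
C_n=\{t\in H\mid\|\bar y_n-t\|^2\le\|v_n-t\|^2-\delta(2-\delta)\beta_n^{i_n}\phi_n^{i_n}\},\\
Q_n=\{t\in H\mid\langle u_n-u_0,t-u_n\rangle\ge0\},\\
u_{n+1}=P_{C_n\cap Q_n}u_0.
\end{cases}$$

**Definition 3.1** ([9, Definition 3.1]). The *stepsize conditions* hold if there are constants $c_1,c_2\in(0,1)$ and $\underline r>0$ such that, for all $n$ and $i$,
$$c_1\|v_n-z_n^i\|^2\le\phi_n^i,\qquad\beta_n^i\ge c_2,\qquad r_n^i\ge\underline r.$$

**Theorem 3.2.** *Suppose that* (C1)–(C3) *and the stepsize conditions hold. Then Algorithm 1 is well defined, and $\{u_n\}$ converges strongly to $P_\Omega u_0$, the unique point of $\Omega$ nearest to $u_0$.*

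*Proof.* Put $B_i=A_i+F_i$, which is a monotone operator, and $w_n^i=d_n^i/r_n^i$. The definition of $z_n^i$ says that
$$w_n^i\in B_i(z_n^i). \tag{3.1}$$
Define the affine functions and the numbers
$$g_n(t)=\langle z_n^{i_n}-t,w_n^{i_n}\rangle,\qquad q_n(t)=\langle u_n-u_0,t-u_n\rangle,\qquad\rho_n=\|u_n-u_0\|^2.$$
Then $Q_n=\{q_n\ge0\}$, and
$$\|t-u_n\|^2=\|t-u_0\|^2-\rho_n-2q_n(t)\qquad\text{for all }t\in H. \tag{3.2}$$

**Step 1.** *The iterates are well defined, $\Omega\subset Q_n$, and there are $a_n,b_n\ge0$ such that*
$$q_{n+1}=a_nq_n+b_ng_n. \tag{3.3}$$

We have $\beta_n^i\|d_n^i\|^2=\phi_n^i$, also when $d_n^i=0$. Expanding the square therefore gives
$$\|y_n^i-t\|^2=\|v_n-t\|^2-\delta(2-\delta)\beta_n^i\phi_n^i-2\delta\beta_n^i\langle z_n^i-t,d_n^i\rangle.$$
Hence $C_n=\{g_n\ge0\}$, and this set contains $\Omega$ by (3.1) and monotonicity.

Now use induction, starting from $q_0=0$. If $\Omega\subset Q_n$, then $C_n\cap Q_n$ is nonempty, so $u_{n+1}$ exists. Lemma 2.3 gives (3.3), and (3.3) gives $\Omega\subset Q_{n+1}$.

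**Step 2.** *The numbers $\rho_n$ increase to a finite limit $\rho$, and for each $i$,*
$$z_n^i-u_n\to0,\qquad w_n^i\to0. \tag{3.4}$$

By (3.2) with $t\in\Omega$, the sequence $\{\rho_n\}$ is bounded. By (3.2) with $t=u_{n+1}\in Q_n$,
$$\|u_{n+1}-u_n\|^2\le\rho_{n+1}-\rho_n.$$
So $\rho_n\uparrow\rho<\infty$ and $u_{n+1}-u_n\to0$. Since the $\theta_{k,n}$ are bounded, $v_n-u_n\to0$ as well.

From $u_{n+1}\in C_n$ we get $\|\bar y_n-u_{n+1}\|\le\|v_n-u_{n+1}\|\to0$. The choice of $i_n$ then gives $\|y_n^i-u_n\|\le\|\bar y_n-u_n\|\to0$, and so $y_n^i-v_n\to0$. By the stepsize conditions and the Cauchy–Schwarz inequality,
$$c_1\|v_n-z_n^i\|\le\|d_n^i\|\le\frac{\|v_n-y_n^i\|}{\delta c_2}\to0.$$
Since $r_n^i\ge\underline r$, this proves (3.4).

**Step 3.** *$\{u_n\}$ is a Cauchy sequence.*

Fix $n$ and write $i=i_n$. By (3.1) and monotonicity,
$$\begin{aligned}
g_n(u_m)&=\langle z_n^i-z_m^i,w_n^i\rangle+\langle z_m^i-u_m,w_n^i\rangle\\
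&\ge\langle z_n^i-z_m^i,w_m^i\rangle+\langle z_m^i-u_m,w_n^i\rangle.
\end{aligned}$$
By Step 2, $\{z_m^i\}_m$ is bounded and the last line tends to $0$ as $m\to\infty$. Thus $\liminf_m g_n(u_m)\ge0$ for every $n$. Since $q_0=0$, induction on $n$ using (3.3) gives $\liminf_m q_n(u_m)\ge0$ for every $n$. Taking $t=u_m$ in (3.2), we obtain
$$\limsup_{m\to\infty}\|u_m-u_n\|^2\le\rho-\rho_n.$$
Therefore $\limsup_{l,m\to\infty}\|u_l-u_m\|\le2\sqrt{\rho-\rho_n}$ for every $n$. The right side tends to $0$, so the sequence is Cauchy.

**Step 4.** *The limit $\bar u$ of $\{u_n\}$ is $P_\Omega u_0$.*

By (3.1), (3.4) and the continuity of $F_i$,
$$z_n^i\to\bar u\quad\text{and}\quad A_i(z_n^i)\ni w_n^i-F_i(z_n^i)\to-F_i(\bar u).$$
The inequalities in Definition 2.1 are preserved under norm limits, so the maximality of $A_i$ gives $-F_i(\bar u)\in A_i(\bar u)$. Thus $\bar u\in\Omega$.

Finally, let $t\in\Omega$. Then $q_n(t)\ge0$, and letting $n\to\infty$ in (3.2) gives
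$$\|\bar u-u_0\|^2+\|t-\bar u\|^2\le\|t-u_0\|^2.$$
Hence $\bar u$ is the unique point of $\Omega$ nearest to $u_0$. □

**Remark 3.3.** The stepsize conditions are a hypothesis both here and in [9, Theorem 3.5], so Theorem 3.2 contains that result in full. We do not claim that admissible stepsizes exist for every continuous monotone $F_i$. For Lipschitz mappings, stepsize rules are discussed in [9].

## 4. Conclusions

We have proved the strong convergence theorem of Li, Dong and Gibali for the unchanged algorithm, under their stepsize conditions and with continuity in place of Lipschitz continuity. Once the residuals vanish, one application of monotonicity and the recursion (3.3) show that the iterates are Cauchy. The limit is then identified by continuity. This replaces the sum theorem, the lemma on weak cluster points, the preliminary proof that $\Omega$ is closed and convex, and the passage from weak to strong convergence.
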